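\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\util}{\mathrm{Util}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Iso}{\mathrm{Iso}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Better Papers Need Only Tend to Score Higher:\\
Truthful Owner-Assisted Scoring with Soft Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Su's Isotonic Mechanism, an owner ranks her items, and noisy review scores are adjusted to agree with her ranking. Honest ranking is known to maximize her expected additive convex utility when the noise is additive and exchangeable, or when the scores come from an exponential family. I show that it suffices for the scores to be an arbitrary function of quality and exchangeable noise that is nondecreasing in quality. For independent scores, this condition is first-order stochastic dominance. The same theorem allows the hard ranking constraint to be replaced by any pairwise hinge penalty whose weights depend on the distance in rank. In particular, the soft-constraint mechanism is truthful for every number of items, a question Su left open for three or more. Stochastic dominance is also necessary for this family of mechanisms to be truthful. The paper closes with an extension to partial orders, a classification of the truthful partitions into partial orders, and a counterexample showing that averaging raw and isotonic scores is not truthful.
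\end{abstract}

\section{Introduction}

Many selection processes rely on noisy evaluations of items whose owner knows them better than the evaluators do. Peer review at machine learning conferences is a leading example. ICML 2026 received 26,600 valid submissions \cite{rejoinder}, and a submission is typically judged on a handful of scores. Authors could help to correct these scores, provided that they have no reason to mislead the conference.

The Isotonic Mechanism of Su \cite{su21} asks an author to rank her papers and projects the review scores onto the vectors that respect this ranking. The main theorem of \cite{su21} says that an author with additive convex utility does best by ranking honestly. Author rankings have since been collected at several editions of ICML \cite{su26,rejoinder}.

Two restrictions limit this guarantee. The first concerns the scores. The theorem assumes that a score is the true quality plus exchangeable noise, which already fails when ratings are rounded and confined to a scale from 1 to 10. The second concerns the mechanism. A hard constraint lets a single mistaken comparison move a score arbitrarily far. Su proposed two softer rules: penalizing violations of the ranking, and averaging the raw and isotonic scores. He showed that the first is truthful for two items, and left open both its general case and the truthfulness of the second \cite[Section~3]{su21}.

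In this paper, I remove both restrictions with one theorem. It covers every model in which better quality cannot lower the score when the exchangeable noise is held fixed. It also covers a family of penalized mechanisms that includes the Isotonic Mechanism and Su's penalized rule. The proof compares honest and dishonest reports over all cyclic shifts of the noise at once.

I then show that the hypotheses are tight in two respects, and that softness need not cost accuracy. For $n$ items with noise level $\sigma$, one member of the family moves no score by more than $O(\sigma\sqrt{\log n})$, whatever is reported, while its total risk exceeds that of the Isotonic Mechanism by at most $4\sigma^2$. By contrast, Su's averaging rule turns out not to be truthful for any mixing weight.

The closest earlier result is that of Yan, Su, and Fan \cite{ysf}, who proved truthfulness of the hard mechanism for independent scores from a one-parameter exponential family. Their Theorem~1 and Theorem~1 of \cite{su21,su26} are special cases of Theorem~\ref{thm:main} below. Su \cite{su26} showed that truthful partitions of the score space must be cut out by pairwise comparisons, and asked for truthful partitions beyond his examples. Section~\ref{sec:ext} shows that there are no others with convex cells. Overlapping ownership \cite{wu} and utilities for best paper awards \cite{wen} are complementary directions, which I do not pursue.

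\section{Methodology}

An owner has $n\ge2$ items with true scores $R=(R_1,\dots,R_n)$. Before seeing the raw scores $y=(y_1,\dots,y_n)$, she reports a permutation $\pi$ of $[n]=\{1,\dots,n\}$, where $\pi(k)$ is the item she places $k$th. Write $\pi\circ y=(y_{\pi(1)},\dots,y_{\pi(n)})$ and $u_+=\max\{u,0\}$. For $S\subseteq[n]$, let $\one_S$ be its indicator vector and let $x(S)=\sum_{k\in S}x_k$.

Fix weights $w=(w_1,\dots,w_{n-1})\in[0,\infty]^{n-1}$. With the convention $\infty\cdot0=0$, define
\begin{equation}\label{eq:pen}
\Pen(r)=\sum_{1\le k<l\le n}w_{l-k}\,(r_l-r_k)_+ .
\end{equation}

\begin{tcolorbox}[boxrule=0.5pt]
The $w$-mechanism outputs the unique solution $\widehat R(\pi)$ of the convex program
\[
\min_{r\in\R^n}\ \frac12\|y-r\|^2+\Pen(\pi\circ r).
\]
\end{tcolorbox}

The choice $w=(\infty,0,\dots,0)$ is the Isotonic Mechanism. The choice $w=(\lambda,0,\dots,0)$ is the soft-constraint mechanism of \cite{su21}, known as an estimator under the name nearly-isotonic regression \cite{tht}. Constant weights penalize all violated comparisons alike. The weights need not be monotone.

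\subsection{Optimality}

The first two assumptions follow \cite{su21}. The third replaces additive noise.

\begin{assumption}\label{ass:u}
The owner's utility is $\util(r)=\sum_iU(r_i)$ for a convex $U:\R\to\R$, and every report has finite expected utility.
\end{assumption}

\begin{assumption}\label{ass:k}
The owner knows a true ranking, that is, a permutation $\pi^\star$ for which $\pi^\star\circ R$ is nonincreasing.
\end{assumption}

\begin{assumption}\label{ass:y}
The raw scores are $y_i=\varphi(R_i,z_i)$. Here $z_1,\dots,z_n$ are exchangeable random elements of any measurable space, and the real-valued function $\varphi$ is nondecreasing in its first argument and measurable in its second.
\end{assumption}

\begin{remark}
Neither the owner nor the mechanism needs to know $\varphi$. The additive model is $\varphi(R,z)=R+z$. Independent scores whose distribution functions $F_R$ increase stochastically with $R$ are covered by $\varphi(R,z)=F_R^{-1}(z)$ with uniform $z$. This includes the exponential families of \cite{ysf}, which have monotone likelihood ratios. The variable $z_i$ may also describe a whole random panel of reviewers, each of whom distorts, rounds, and clips quality in a different monotone way before the ratings are averaged.
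\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:u}--\ref{ass:y}, for every $n$, every $w\in[0,\infty]^{n-1}$, and every ranking $\pi$,
\[
\E\util\bigl(\widehat R(\pi^\star)\bigr)\ \ge\ \E\util\bigl(\widehat R(\pi)\bigr).
\]
The inequality is strict if, in addition, $w_1>0$, $U$ is strictly convex, the $z_i$ are independent, and $y_{\pi(k)}$ and $y_{\pi^\star(k)}$ differ in distribution for some $k$.
\end{theorem}

\begin{remark}
The owner may be uncertain about the true scores. Suppose that, given her private signals $s_i$, she believes $R_i=\psi(s_i,\xi_i)$, with $\psi$ nondecreasing in $s_i$ and the pairs $(\xi_i,z_i)$ exchangeable. Theorem~\ref{thm:main}, applied with $s$ in place of $R$, says that she should rank by her signals.
\end{remark}

The next theorem gives two converses. Together with Theorem~\ref{thm:main}, part (a) says that a model of independent integrable scores makes all $w$-mechanisms truthful if and only if it is stochastically increasing in quality. Part (b) explains why the weights in \eqref{eq:pen} depend only on $l-k$. A \emph{hinge utility} is one of the form $U(r)=(r-t)_+$.

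\begin{theorem}\label{thm:converse}
\textup{(a)} Let $n=2$ and $R_1>R_2$, and let $y_1,y_2$ be any independent integrable scores. Each of the following conditions implies $\PP(y_1>t)\ge\PP(y_2>t)$ for all $t$:
\begin{itemize}
\item[\textup{(i)}] honesty is optimal for all hinge utilities and all $w_1\in(0,\infty)$;
\item[\textup{(ii)}] for one fixed $w_1\in(0,\infty]$, honesty is optimal for all hinge utilities after every bounded nondecreasing recoding of the raw scores.
\end{itemize}
\textup{(b)} Replace \eqref{eq:pen} by $\sum_{k<n}\lambda_k(r_{k+1}-r_k)_+$ with $\lambda_k\in[0,\infty)$. The resulting mechanism is truthful in all instances of Assumptions~\ref{ass:u}--\ref{ass:y} if and only if $\lambda_1=\dots=\lambda_{n-1}$.
\end{theorem}

I turn to accuracy. Let $\widehat R^{\mathrm{iso}}$ denote the output of the Isotonic Mechanism under $\pi^\star$.

\begin{theorem}\label{thm:acc}
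Let $\mu$ be any vector for which $\pi^\star\circ\mu$ is nonincreasing, such as $R$ or, under Assumption~\ref{ass:y}, $\E y$.

\textup{(a)} For every $y$, we have $\|\widehat R(\pi^\star)-\mu\|\le\|y-\mu\|$, and $|\widehat R_i(\pi)-y_i|\le\sum_dw_d$ for all $i$ and $\pi$.

\textup{(b)} Suppose that the $y_i$ are independent and $\E e^{s(y_i-\mu_i)}\le e^{\sigma^2s^2/2}$ for all $s\in\R$. Set
\[
w_d=K\bigl(2\sqrt d-\sqrt{d-1}-\sqrt{d+1}\bigr),\qquad K=12\sigma\sqrt{10\log n}.
\]
Then $\sum_dw_d\le K$, and $\widehat R(\pi^\star)=\widehat R^{\mathrm{iso}}$ with probability at least $1-n^{-2}$. Moreover,
\[
\E\|\widehat R(\pi^\star)-\mu\|^2\le\E\|\widehat R^{\mathrm{iso}}-\mu\|^2+4\sigma^2 .
\]
\end{theorem}

For Gaussian noise and true scores of range at most $V$, the mechanism in (b) therefore inherits the asymptotic risk $O(n^{1/3}\sigma^{4/3}V^{2/3})$ of the Isotonic Mechanism \cite{zhang,su21}. I have not optimized the constant in $K$.

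\subsection{Proofs}

Let $T(x)$ minimize $\frac12\|x-r\|^2+\Pen(r)$, so that $\pi\circ\widehat R(\pi)=T(\pi\circ y)$. As the proximal map of a closed proper convex function, $T$ is continuous. Put
\[
H_t(x)=\sum_k\bigl(T(x)_k-t\bigr)_+ .
\]
Theorem~\ref{thm:main} rests on three lemmas. The first is a form of the known link between total variation penalties and minimum cuts \cite{cd,bach}. I prove it here to cover infinite weights.

\begin{lemma}\label{lm:cut}
Let $\Pen(r)=\sum_{k\ne l}w_{kl}(r_l-r_k)_+$ with arbitrary $w_{kl}\in[0,\infty]$. Then $r=T(x)$ if and only if $g=x-r$ satisfies
\begin{equation}\label{eq:kkt}
\langle g,r\rangle=\Pen(r)\quad\text{and}\quad\langle g,v\rangle\le\Pen(v)\ \text{ for all }v\in\R^n .
\end{equation}
Moreover, $T$ preserves the sum of the coordinates, and
\begin{equation}\label{eq:cut}
H_t(x)=\max_{S\subseteq[n]}\bigl\{x(S)-t|S|-\Pen(\one_S)\bigr\}.
\end{equation}
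\end{lemma}

\begin{proof}
Optimality of $r$ means that $\Pen(v)\ge\Pen(r)+\langle g,v-r\rangle$ for all $v$. Since $\Pen$ is positively homogeneous, taking $v=0$ and $v=2r$ shows that this is equivalent to \eqref{eq:kkt}. Taking $v=\pm\one_{[n]}$ in \eqref{eq:kkt} gives $g([n])=0$. For every $S$, taking $v=\one_S$ gives
\[
x(S)-t|S|-\Pen(\one_S)\le r(S)-t|S|\le H_t(x).
\]
Now let $S=\{k:r_k>t\}$, for which the second inequality is an equality. For small $\varepsilon>0$, the coordinates of $r'=r-\varepsilon\one_S$ are ordered as those of $r$. Hence
\[
\Pen(r)=\Pen(r')+\varepsilon\Pen(\one_S)\ge\langle g,r'\rangle+\varepsilon g(S)=\Pen(r).
\]
This forces $g(S)=\Pen(\one_S)$, so the first inequality is an equality too.
\end{proof}

The second lemma is classical; see \cite[Chapters~3 and~4]{moa}.

\begin{lemma}[Hardy--Littlewood--P\'olya]\label{lm:hlp}
Let $u,v\in\R^N$ have equal sums and satisfy $\sum_k(u_k-t)_+\ge\sum_k(v_k-t)_+$ for all $t$. Then $\sum_kU(u_k)\ge\sum_kU(v_k)$ for every convex $U$. The conclusion is strict if $U$ is strictly convex and the hypothesis is strict for some $t$.
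\end{lemma}

The third lemma is the new step. Averaging over cyclic shifts goes back to work on random walks \cite{spitzer}, and the compression in the proof is a discrete relative of monotone rearrangement for nonlocal energies \cite{alberti}.

\begin{lemma}\label{lm:cyc}
Let $(a_{m,k})$ be a real array with rows $m\in\Z/n\Z$ and columns $k\in[n]$, such that $a_{m,1}\ge\dots\ge a_{m,n}$ for each $m$. For a permutation $\pi$ and a shift $s\in\Z/n\Z$, define $x^{\pi,s}\in\R^n$ by $x^{\pi,s}_k=a_{k+s,\pi(k)}$. Then, for the penalty \eqref{eq:pen} and every convex $U$,
\begin{equation}\label{eq:cyc}
\sum_s\util\bigl(T(x^{\mathrm{id},s})\bigr)\ge\sum_s\util\bigl(T(x^{\pi,s})\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. For each $s$, let $S_s$ attain the maximum in \eqref{eq:cut} for $x^{\pi,s}$. Define
\[
B_m=\{k\in[n]:k\in S_{m-k}\},\qquad c_m=|B_m|,\qquad S^*_s=\{k\in[n]:k\le c_{k+s}\}.
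\]
Thus $B_m$ lists the positions at which row $m$ is selected. The sets $S_s^*$ arise from replacing each $B_m$ by $\{1,\dots,c_m\}$.

The first $c_m$ entries of row $m$ are its largest. Substituting $m=k+s$ therefore gives
\begin{equation}\label{eq:score}
\sum_s\sum_{k\in S_s}(x^{\pi,s}_k-t)=\sum_m\sum_{k\in B_m}(a_{m,\pi(k)}-t)
\le\sum_m\sum_{k\le c_m}(a_{m,k}-t)=\sum_s\sum_{k\in S^*_s}(x^{\mathrm{id},s}_k-t).
\end{equation}

Next let $N_d(S)=\#\{k\in[n-d]:k\notin S,\ k+d\in S\}$, so that $\Pen(\one_S)=\sum_dw_dN_d(S)$. The same substitution gives
\begin{equation}\label{eq:count}
\begin{aligned}
\sum_sN_d(S_s)&=\sum_m\#\{k\in[n-d]:k\notin B_m,\ k+d\in B_{m+d}\}\\
&\ge\sum_m(c_{m+d}-d-c_m)_+=\sum_sN_d(S_s^*).
\end{aligned}
\end{equation}
For the inequality, at least $c_{m+d}-d$ values $k\in[n-d]$ have $k+d\in B_{m+d}$, and at most $c_m$ of them lie in $B_m$. For the last equality, the condition on $k$ after the replacement reads $c_m<k\le c_{m+d}-d$.

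By \eqref{eq:count}, $\sum_s\Pen(\one_{S_s^*})\le\sum_s\Pen(\one_{S_s})<\infty$. Combining this with \eqref{eq:score} and \eqref{eq:cut},
\[
\sum_sH_t(x^{\mathrm{id},s})\ge\sum_sH_t(x^{\pi,s})\qquad\text{for every }t.
\]
Concatenate the $n$ vectors $T(x^{\mathrm{id},s})$, and likewise the $n$ vectors $T(x^{\pi,s})$. Both concatenations have sum $\sum_{m,k}a_{m,k}$, so Lemma~\ref{lm:hlp} gives \eqref{eq:cyc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel the items so that $\pi^\star=\mathrm{id}$, and set $a_{m,k}=\varphi(R_k,z_m)$. The rows are nonincreasing. By exchangeability, $x^{\pi,s}=(\varphi(R_{\pi(k)},z_{k+s}))_k$ has the distribution of $\pi\circ y$ for each $s$. Taking expectations in \eqref{eq:cyc} and dividing by $n$ proves the inequality.

Under the additional hypotheses, the rows are independent with a common law $\nu$. The support of $\nu$ contains a nonincreasing vector $a$ with $x:=\pi\circ a\ne a$, since otherwise $y_{\pi(k)}$ and $y_k$ would have the same law for all $k$. Hence $x_k<x_{k+1}$ for some $k$. Choose $t\in(x_k,x_{k+1})$ different from all coordinates of $x$. The unique maximizer of $x(S)-t|S|$ is $\{j:x_j>t\}$, and its penalty is at least $w_1>0$. By \eqref{eq:cut} and $T(a)=a$,
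\[
H_t(x)<\sum_j(a_j-t)_+=H_t(a).
\]
By Lemma~\ref{lm:hlp}, \eqref{eq:cyc} is strict at the array whose rows all equal $a$. By continuity it is strict on a neighborhood of that array, and this neighborhood has positive probability.
\end{proof}

\begin{remark}\label{rem:schur}
The proof in \cite{su21} couples the two reports so that the honest output majorizes the dishonest one. Under Assumption~\ref{ass:y} no such coupling need exist, even for the hard mechanism. Let $y_1$ and $y_2$ be independent and uniform on $\{-2,10\}$ and $\{-2,1\}$, respectively. The larger adjusted score is positive with probability $1/2$ under the true ranking and $3/4$ under the false one.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) For $n=2$, formula \eqref{eq:cut} becomes
\[
H_t(a,b)=(a-t)_++(b-t)_+-\min\{w_1,(t-a)_+,(b-t)_+\}.
\]
So honesty is optimal for the hinge at $t$ exactly when
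\[
\E\min\{w_1,(t-y_1)_+,(y_2-t)_+\}\le\E\min\{w_1,(t-y_2)_+,(y_1-t)_+\}.
\]
Write $p_i=\PP(y_i>t)$. Under (i), take $t$ to be an atom of neither score, divide by $w_1$, and let $w_1\to0$. This gives $(1-p_1)p_2\le(1-p_2)p_1$, that is, $p_2\le p_1$. Right continuity extends this to all $t$. Under (ii), the recoding $\one\{\cdot>t\}$ and the hinge at $1/2$ give the same inequality directly.

(b) Sufficiency follows from Theorem~\ref{thm:main}. For necessity, fix $M>\sum_k\lambda_k$ and use the hinge at $M$. Let the $y_i$ be independent, equal to $2M$ with probability $R_i\in[0,1]$ and to $0$ otherwise. The maximizer in \eqref{eq:cut} is the set of positions with score $2M$. The owner therefore minimizes
\[
\sum_k\lambda_k(1-R_{\pi(k)})R_{\pi(k+1)} .
\]
Fix $k\le n-2$. For $R_i=\varepsilon(n-i)$, swapping positions $k+1$ and $k+2$ of the true ranking changes this cost by $\varepsilon(\lambda_{k+1}-\lambda_k)+O(\varepsilon^2)$. For $R_i=1-\varepsilon i$, swapping positions $k$ and $k+1$ changes it by $\varepsilon(\lambda_k-\lambda_{k+1})+O(\varepsilon^2)$. Both changes must be nonnegative for all small $\varepsilon>0$, so $\lambda_k=\lambda_{k+1}$.
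\end{proof}

Let $\Iso(x)$ be the projection of $x$ onto the nonincreasing vectors. I use the standard fact that its coordinates are the slopes of the least concave majorant of the points $(j,x_1+\dots+x_j)$, $0\le j\le n$ \cite{bbbb}. Call a maximal interval on which $\Iso(x)$ is constant a \emph{pool}. Within a pool, the residual $x-\Iso(x)$ has total zero, nonpositive prefix sums, and nonnegative suffix sums.

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Relabel so that $\pi^\star=\mathrm{id}$.

(a) Let $r=T(x)$ and $g=x-r$. Taking $v=\pm e_k$ in \eqref{eq:kkt} gives $|g_k|\le\sum_dw_d$. Also $\langle g,\mu\rangle\le\Pen(\mu)=0\le\langle g,r\rangle$, so
\[
\|x-\mu\|^2=\|g\|^2+2\langle g,r-\mu\rangle+\|r-\mu\|^2\ge\|r-\mu\|^2 .
\]

(b) Define $w_d$ by the stated formula for all $d\ge1$. These weights are nonnegative, and $\sum_{d\ge j}w_d=K(\sqrt j-\sqrt{j-1})$. In particular they sum to $K$. Put $\xi=y-\mu$ and $\eta=K/12$. The sub-Gaussian tail bound and a union bound show that, outside an event of probability at most $n(n+1)n^{-5}\le n^{-2}$,
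\begin{equation}\label{eq:good}
|\xi(I)|\le\eta\sqrt{|I|}\quad\text{for all intervals }I\subseteq[n].
\end{equation}
Assume \eqref{eq:good}, and now let $r=\Iso(y)$ and $g=y-r$. I verify \eqref{eq:kkt} in three steps.

First, $|g(I)|\le2\eta\sqrt{|I|}$ for every interval $I$. If $I$ lies in one pool, let $I'$ be the prefix of that pool with $|I'|=|I|$. Since $\mu(I)\le\mu(I')$,
\[
g(I)\le g(I)-g(I')\le\xi(I)-\xi(I')\le2\eta\sqrt{|I|}.
\]
Comparison with the suffix gives the lower bound. A general interval consists of a suffix of one pool, some whole pools, and a prefix of another. The whole pools contribute zero and the two ends have opposite signs, so the bound persists.

Second, $g(S)\le\Pen(\one_S)$ for all $S\subseteq[n]$. Extend $\one_S$ to $\Z$ by ones on the left and zeros on the right. Then $\Pen(\one_S)$ is the total weight of the pairs consisting of a zero and a later one. If the sequence has no finite maximal constant run, then $S$ is a prefix of $[n]$ and $g(S)\le0=\Pen(\one_S)$. Otherwise, flip a shortest finite run $I\subseteq[n]$, of length $L$. The $L$ sites on either side of $I$ carry the value opposite to that on $I$. So the flip removes all pairs between $I$ and one adjacent interval of length $L$. It creates pairs only between $I$ and the half-line beyond the other adjacent interval of length $L$.

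The total weight between an interval of length $L$ and an adjacent half-line is $\sum_{j\le L}\sum_{d\ge j}w_d=K\sqrt L$. Hence the flip creates weight at most $K(\sqrt{2L}-\sqrt L)$ and removes weight at least $K(2\sqrt L-\sqrt{2L})$. The penalty falls by at least
\[
(3-2\sqrt2)K\sqrt L\ge2\eta\sqrt L\ge|g(I)| .
\]
Thus the flip does not increase $\Pen(\one_S)-g(S)$, and it reduces the number of runs. The claim follows by induction.

Third, since $g([n])=0$, every $v\in\R^n$ satisfies
\[
\langle g,v\rangle=\int g(\{k:v_k>t\})\,dt\le\int\Pen(\one_{\{k:v_k>t\}})\,dt=\Pen(v).
\]
Also $\langle g,r\rangle=0=\Pen(r)$. Hence $T(y)=\Iso(y)$ whenever \eqref{eq:good} holds.

When \eqref{eq:good} fails, the loss is at most $\|\xi\|^2$ by (a). The tail bound gives $\E\xi_i^4\le16\sigma^4$, so $\E\|\xi\|^4\le16n^2\sigma^4$. By the Cauchy--Schwarz inequality, this event contributes at most $4\sigma^2$ to the risk.
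\end{proof}

\section{Extensions}\label{sec:ext}

This section considers reports other than full rankings, and then the other way of softening the constraint.

\smallskip
\noindent{\bf Arbitrary partial orders.}
Suppose that the owner chooses a strict partial order $Q$ on $[n]$ from a menu $\mathcal Q$, and the mechanism projects $y$ onto
\[
C_Q=\{r:r_i\ge r_j\text{ whenever }i\succ_Qj\}.
\]
Call $Q$ \emph{true} if $R\in C_Q$. Write $\rho Q$ for the relabeling of $Q$ by a permutation $\rho$. The next result was known for block rankings, under additive noise \cite{su21,su26} and for exponential families \cite{ysf}. As in \cite{ysf}, the proof corrects one pair at a time.

\begin{theorem}\label{thm:poset}
Let Assumptions~\ref{ass:u} and~\ref{ass:y} hold. If $i\succ_Qj$ and $R_i\ge R_j$, then reporting $Q$ is at least as good as reporting $(i\,j)Q$. Consequently, if $\mathcal Q$ is closed under interchanging comparable items, then some optimal report is true.
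\end{theorem}

\begin{proof}
Let $\tau=(i\,j)$. Call $S$ an upper set of $Q$ if $l\in S$ and $k\succ_Ql$ imply $k\in S$. By Lemma~\ref{lm:cut} with weights in $\{0,\infty\}$, the hinge utility $H^Q_t(y)$ of the report $Q$ is the maximum of $y(S)-t|S|$ over upper sets. An upper set contains neither of $i,j$, or only $i$, or both. With $(a,b)=(y_i,y_j)$, this gives
\begin{equation}\label{eq:abc}
H_t^Q(y)=\max\{A,\ a+B,\ a+b+C\}=\max\{A,\ a+b+C\}+G(a,b).
\end{equation}
Here $A,B,C$ are finite and depend only on $t$ and the other coordinates, and
\[
G(a,b)=\bigl(\min\{a+B-A,\ B-C-b\}\bigr)_+
\]
is nondecreasing in $a$ and nonincreasing in $b$. Thus $H_t^Q(y)-H_t^{\tau Q}(y)=G(a,b)-G(b,a)$.

Let $y'$ be the score vector after exchanging $z_i$ and $z_j$. Then $a':=y'_j=\varphi(R_j,z_i)\le a$ and $b':=y'_i=\varphi(R_i,z_j)\ge b$, while $A,B,C$ are unchanged. Therefore
\[
H_t^Q(y)+H_t^Q(y')-H_t^{\tau Q}(y)-H_t^{\tau Q}(y')
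=\bigl[G(a,b)-G(a',b')\bigr]+\bigl[G(b',a')-G(b,a)\bigr]\ge0 .
\]
Apply Lemma~\ref{lm:hlp} to the concatenated outputs and take expectations. Since $y'$ has the law of $y$, the first claim follows.

For the second claim, choose an optimal report that maximizes $\sum_kR_k\,\#\{l:k\succ_Ql\}$. If it contained a false comparison, interchanging that pair would preserve optimality and strictly increase this sum.
\end{proof}

\smallskip
\noindent{\bf All truthful partitions into partial orders.}
Call $\mathcal Q$ a \emph{partition} if its cones cover $\R^n$ and have disjoint interiors. Following \cite{su26}, call it \emph{truthful} if $Q$ is an optimal report whenever $R$ is interior to $C_Q$, for all i.i.d.\ additive noise and all nondecreasing $U$ satisfying Assumption~\ref{ass:u}. A \emph{grouped block menu} fixes a division of the items into groups and a list of block sizes for each group. The owner divides each group into ordered blocks of those sizes. She makes no comparison within a block or across groups.

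\begin{theorem}\label{thm:class}
A partition is truthful if and only if it is a grouped block menu. Such menus remain truthful under Assumption~\ref{ass:y}.
\end{theorem}

These menus combine the local and coarse rankings of Su \cite{su26}, to whom sufficiency under additive noise is due. He also showed that the cells of a truthful partition of the score space must be unions of ranking cones. A convex union of ranking cones has the form $C_Q$, so Theorem~\ref{thm:class} completes the classification for convex cells.

\begin{proof}
A grouped block menu is closed under interchanging comparable items, and an interior point of one of its cones lies in no other. Sufficiency thus follows from Theorem~\ref{thm:poset}.

For necessity, note that two items are adjacent in some linear extension of $Q$ if they are incomparable or if one covers the other. To obtain it, list first all other items that lie above at least one of the two, then the two, then the rest.

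Let $i$ cover $j$ in $Q\in\mathcal Q$, and put $\tau=(i\,j)$. I claim that $\tau Q\in\mathcal Q$. Take a linear extension of $Q$ in which $i,j$ are adjacent, and swap them. The new ranking extends a unique $Q'\in\mathcal Q$, and $Q'\ne Q$. We have $j\succ_{Q'}i$, since otherwise the original ranking would extend both $Q$ and $Q'$.

Let $D=H_0^Q-H_0^{Q'}$, a Lipschitz function. Truthfulness on both sides of the common wall of the two ranking cones, together with continuity, gives $\E D(R+z)=0$ on that wall for all integrable i.i.d.\ noise. Take $z=\gamma+s\zeta$, where $s\in\R$, $\gamma$ is standard Gaussian, and $\zeta$ is an independent vector of i.i.d.\ Bernoulli$(\varepsilon)$ variables. The function $\widetilde D(x)=\E D(x+\gamma)$ is real analytic. Hence $\E\widetilde D(R+s\zeta)=0$ on the whole hyperplane $\{R_i=R_j\}$, for all $s$ and $\varepsilon$.

This expression is a polynomial in $\varepsilon$. Its constant term shows that $\widetilde D$ vanishes on the hyperplane. Its linear term then reduces to
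\[
\widetilde D(R+se_i)+\widetilde D(R+se_j)=0 .
\]
Every point of $\R^n$ has the form $R+se_i$ with $R_i=R_j$, so $\widetilde D+\widetilde D\circ\tau=0$. Gaussian convolution is injective on Lipschitz functions, so $D+D\circ\tau=0$. Equivalently,
\[
H_0^Q+H_0^Q\circ\tau=H_0^{\tau Q'}+H_0^{\tau Q'}\circ\tau .
\]
Both $Q$ and $\tau Q'$ place $i$ above $j$, so both admit the representation \eqref{eq:abc}. Fix the other coordinates and take $M$ large. At $(a,b)=(-M,-M)$, $(M,M)$, and $(M,-2M)$, the left side equals $2A$, $4M+2C$, and $M+A+B$, respectively. It therefore determines $A,B,C$, and so $H_0^Q=H_0^{\tau Q'}$. A set $S$ is an upper set of $Q$ exactly when $H_0^Q(\one_S-\one_{[n]\setminus S})=|S|$. Hence $Q=\tau Q'$, proving the claim.

Now fix $Q\in\mathcal Q$, and take as groups the connected components of its cover graph. The transpositions of cover pairs generate the group $\Gamma$ of all permutations preserving each component. If $\rho Q\in\mathcal Q$ and $\tau$ transposes a cover pair of $Q$, then $\rho\tau\rho^{-1}$ transposes a cover pair of $\rho Q$, so $\rho\tau Q\in\mathcal Q$. Thus $\Gamma Q\subseteq\mathcal Q$. The cones of $\Gamma Q$ already cover $\R^n$, as one sees by sorting within each component. Therefore $\mathcal Q=\Gamma Q$.

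Finally, let $k,l$ be incomparable items of one component. A linear extension of $Q$ in which they are adjacent also extends $(k\,l)Q\in\mathcal Q$, so $(k\,l)Q=Q$. Incomparable items of a component thus have the same relation to every other item. It follows that incomparability is transitive within each component, which means that $Q$ is a block ranking there.
\end{proof}

\smallskip
\noindent{\bf Averaging raw and isotonic scores.}
The other soft rule of \cite{su21} outputs $\theta$ times the isotonic scores plus $1-\theta$ times the raw scores. It can be manipulated even under the assumptions of that paper.

\begin{proposition}\label{prop:avg}
For every $\theta\in(0,1)$, there are $n$, true scores $R$, exchangeable additive noise, and a hinge utility for which a false ranking is strictly better than the true one under the averaging rule. For $\theta<1/2$, one can take $n=7$.
\end{proposition}

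\begin{proof}
Choose an integer $m\ge2$ with $m>2\theta/(1-\theta)$, and put $k=m+3$ and $n=k+m$. Let $z=e_p-2e_q$, where $(p,q)$ is uniform over ordered pairs of distinct indices. Choose $t\in(\theta/m,\,1-\theta-\theta/m)$ different from every coordinate of every possible vector $\theta\,\Iso(z)+(1-\theta)z$. By exchangeability, the expected utility of $\pi$ is $\E\Phi(\pi\circ R+z)$, where
\[
\Phi(x)=\sum_i\bigl(\theta\,\Iso(x)_i+(1-\theta)x_i-t\bigr)_+ .
\]
Let $R=\delta\one_{[k]}$ with $\delta>0$ small. Swapping items $k$ and $k+1$ in the true ranking changes $\pi\circ R$ by $\delta v$, where $v=e_{k+1}-e_k$.

The pool of $\Iso(z)$ containing $p$ is $J=\{1,\dots,p\}$, with value $1/|J|$, if $p<q$. It is $J=\{q,\dots,n\}$, with value $-1/|J|$, if $q<p$. In both cases, the line through the corresponding two points of the partial-sum diagram lies strictly above all other points. So $J$ remains a pool under small perturbations. Positions outside $J$ have averaged score at most $0<t$ at $z$. Hence $\Phi$ is affine near $z$ and depends there only on the coordinates in $J$.

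If $J$ contains $k$ or $k+1$, then $|J|\ge m$, and by the choice of $t$ only position $p$ has averaged score above $t$. The derivative of $\Phi$ along $v$ is then
\[
\theta\,v(J)/|J|+(1-\theta)v_p .
\]
This formula also holds, with value zero, if $J$ contains neither. The second term has mean zero. The first is nonzero only for the $m$ pairs with $p=k<q$ and the $m-1$ pairs with $q=k+1<p$. For small $\delta$, the gain from lying is therefore
\[
\frac{\delta\theta}{n(n-1)}\Bigl(\frac{m-1}{m}-\frac{m}{m+3}\Bigr)
=\frac{\delta\theta\,(2m-3)}{n(n-1)\,m(m+3)}>0 .
\]
By continuity, the gain survives a small perturbation that makes $R$ strictly decreasing.
\end{proof}

\section{Discussion}

The incentive to rank honestly requires neither a particular formula for review noise nor strict enforcement of the ranking. A conference that wants to limit the effect of author rankings can use finite weights, which cap every adjustment and preserve truthfulness. Averaging with the raw scores does not offer the same guarantee.

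The main remaining restriction is the utility. Under additive noise, the hard mechanism is truthful for all Schur-convex utilities \cite{su21,wen}, and Remark~\ref{rem:schur} shows that this cannot extend to Assumption~\ref{ass:y}. I have not determined the largest class of utilities that does extend, nor treated utilities that depend on the true scores.

Three narrower questions remain. Theorem~\ref{thm:converse} does not identify the exact condition on the scores for the hard mechanism on one fixed rating scale. Theorem~\ref{thm:class} does not cover partitions with nonconvex cells. Finally, the noise in Proposition~\ref{prop:avg} is exchangeable but dependent, and I do not know whether the averaging rule is truthful under independent Gaussian noise.

\end{document}
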